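# Matching with Bounded Distortion on Delaunay Meshes Is Hard to Approximate, Even with Few Outliers

Claude

*Autonomous unpublished manuscript*

We study how well an efficient algorithm can filter point correspondences by bounded distortion. The input is a list of $N$ candidate pairs in the plane. The task is to align as many as possible by a map that is affine on each face of the Delaunay triangulation of the source points, preserves orientation, and has conformal distortion at most $K$. For every fixed rational $K>1$ and every small $\varepsilon>0$, we prove that it is NP-hard to distinguish inputs in which $(1-\varepsilon)N$ pairs can be aligned from inputs in which at most $N^{\varepsilon}$ can. The exponent of the trivial approximation factor $N$ is therefore optimal unless P = NP. Under randomized reductions the same holds for polynomially bounded integer coordinates, even if an error of one pixel is tolerated. These are worst-case results, and the meshes contain very thin triangles.

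Additional Key Words and Phrases: feature correspondence, bounded distortion, Delaunay triangulation, hardness of approximation

## 1. INTRODUCTION

Matches proposed by local descriptors are often wrong, and a common remedy is to keep only those that one plausible deformation explains. Lipman et al. [2014] take the plausible deformations to be the set $\mathcal F_K$ of orientation-preserving, piecewise affine maps of conformal distortion at most $K$ on the Delaunay triangulation of the source points. Given pairs $(\mathbf p_i,\mathbf q_i)$, $i=1,\dots,N$, their problem is equivalent to

$$\max_{\Phi\in\mathcal F_K}\ \#\{i:\Phi(\mathbf p_i)=\mathbf q_i\}. \tag{1}$$

They attack it by reweighted least squares over convex subsets of $\mathcal F_K$. In their experiments, with $K=3$, the method tolerates a large majority of outliers. Their theorem concerns convergence to a critical value of a smoothed energy, and it does not bound the number of pairs found.

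One may hope to add such a bound. The constraints are local on a planar graph, a setting in which many problems have approximation schemes [Baker 1994]. One may also expect the problem to become easy when outliers are rare, or when the right convex subset is known.

We show that in the worst case all three hopes fail. Suppose that 99% of the pairs are aligned exactly by a map in a known convex subset of $\mathcal F_3$. Unless P = NP, no polynomial-time algorithm can always align more than $N^{0.01}$ of them, even if it may use all of $\mathcal F_3$.

The proof has three ingredients: a) a triangle stretched almost to the distortion bound imposes a linear equation on each face inside it, and on a suitable grid these equations evaluate any given linear system; b) three aligned points on a slightly bent chain of tiny triangles stretch every triangle between them almost to the bound; and c) such a chain can be mounted on the outputs of the grid, with a smaller copy of the construction inside the triangle at each output. The matches themselves thus create the tension that limits further matches.

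## 2. PREVIOUS WORK

### 2.1 Hardness of geometric matching.

The spaces $\mathcal F_K$ and their convex subsets are studied in [Lipman 2012]. We know of no earlier hardness result for (1). Keysers and Unger [2003] prove that a discrete model of elastic image matching is NP-complete. Papadimitriou and Safra [2005] prove constant-factor hardness for the least metric distortion of a bijection between point sets in $\mathbb R^3$. Chin et al. [2018] prove APX-hardness of consensus maximization for linear models whose dimension is part of the input.

### 2.2 Linear systems with outliers.

The closest results concern satisfying as many equations of a rational linear system as possible. For $m$ equations, Amaldi and Kann [1995] prove hardness within some power of $m$. Feige and Reichman [2006] prove hardness within $m^{1-\varepsilon}$ unless NP $\subseteq$ BPP. There each measurement is an arbitrary linear form, whereas in (1) it is the position of one vertex in a planar mesh that the input points determine. Our contribution is the reduction between the two settings.

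We start from an auxiliary variant of the Feige–Reichman theorem (Lemma 3). Its proof encodes label cover by linear equations in the manner of Arora et al. [1997], and uses results of Dinur and Steurer [2014] and Zuckerman [1997].

### 2.3 Rigidity and self-composition.

Our identity (4) is a form of Grötzsch's argument that affine maps are extremal [Ahlfors 1966]. The resulting equations say, up to a sign, that a piecewise linear vector field is divergence free. Their stiffness is known as locking in finite elements [Boffi et al. 2013]. The strands used below are the curves of a Truchet tiling [Smith 1987]. Amplifying a gap by substituting an instance into itself is standard; see, e.g., [Karger et al. 1997].

## 3. APPROACH

A *mesh* is any Delaunay triangulation of the distinct points $\mathbf p_i$, possibly together with auxiliary points on or outside their bounding box. This covers the formulation of Lipman et al. [2014] with or without their enclosing box. A continuous map that is affine on each face belongs to $\mathcal F_K$ if each of its linear parts $A$ satisfies $\det A>0$ and $\sigma_{\max}(A)\le K\sigma_{\min}(A)$.

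Write $Az=bz+c\bar z$ in complex notation. Let $\mathcal C_0\subset\mathcal F_K$ consist of the maps that move all auxiliary points by one affine map and satisfy

$$(K+1)|c|\le (K-1)\operatorname{Re}b \tag{2}$$

on every face. This is the convex set given by Eq. (10) of [Lipman et al. 2014] with all reference angles zero.

We reduce from a system of equations $\langle a_r,\xi\rangle=b_r$, $r=1,\dots,m$, with integer coefficients and $n\le m$ unknowns. For $\eta>0$ define

$$V_\eta=\max_{\xi\in\mathbb R^n,\ \beta,\gamma\in\mathbb R}\#\{r:|\langle a_r,\xi\rangle+\beta+\gamma r-b_r|\le\eta\}.$$

### 3.1 Distortion near an affine stretch

Using the Frobenius norm, define the *slack* of a matrix by

$$s(A)=(K+1/K)\det A-|A|^2=\big((K-1)^2|b|^2-(K+1)^2|c|^2\big)/K.$$

A nonzero matrix is allowed in $\mathcal F_K$ exactly when $s(A)\ge0$. Put $A_0=\operatorname{diag}(1,K)$ and write $\Phi=A_0(\mathrm{id}+w)$, with *displacement* $w=(u,v)$. Then

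$$s(\nabla\Phi)=(K^2-1)(u_x-v_y)+O(|\nabla w|^2). \tag{3}$$

Also $\operatorname{Im}b=O(|\nabla w|)$. Hence (2) holds if $\nabla w$ is small and $u_x-v_y$ exceeds a large constant times $|\nabla w|^2$.

Suppose the three sides of a triangle $\Delta$ are mesh edges. Let $\bar A$ be the linear part of the affine map that agrees with $\Phi$ at its corners. The means of $\nabla\Phi$ and $\det\nabla\Phi$ over $\Delta$ are $\bar A$ and $\det\bar A$. Summing over the faces $T$ in $\Delta$ therefore gives

$$\sum_{T\subset\Delta}\operatorname{area}(T)\,\big(s(A_T)+|A_T-\bar A|^2\big)=\operatorname{area}(\Delta)\,s(\bar A). \tag{4}$$

For $\Phi\in\mathcal F_K$ it follows that $\bar A$ is an allowed matrix. Moreover $\Phi(\Delta)$ lies in the triangle spanned by the images of the corners, since the number of preimages of a generic point equals its winding number.

### 3.2 A grid that evaluates the system

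Let $D=6n$, $W=2mD+3$ and $M=1+\max|a_{rj}|$. The *ideal grid* has vertical lines $k=0,\dots,W$ at abscissas $x_k=k+1$. Column $k$ lies between lines $k-1$ and $k$. The rows are numbered $0,\dots,mD+2$ from below. The last row is the *roof*, and its top is at $y=0$.

Rows $0$, $mD+1$ and $mD+2$ have height 1. For $1\le r\le m$ and $1\le c\le D$, row $rD-c+1$ has height $M+a_{rj}$ if $c\in\{6j-3,6j-2\}$ for some $j$, and height $M$ otherwise. Let $h$ be the total height. On line $k$, denote the bottom vertex by $B_k$, the top vertex by $P_k$, and the vertex just below $P_k$ by $S_k$.

Every rectangle is cut by its rising diagonal, except for the following, which get the falling one:

- columns $1,3,\dots,D-1$ of row $0$;
- columns $mD+2,mD+4,\dots,mD+D$ of row $mD+1$;
- column 1 of the roof.

Each grid triangle links its horizontal side to its vertical side. These links arrange the horizontal and vertical edges into paths and cycles, which we call *strands*. The *strain* of a horizontal edge is $u_x$, and that of a vertical edge is $v_y$. The equations $u_x=v_y$ say that strain is constant along each strand.

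Among rising diagonals a strand climbs one column per row. For $1\le c\le D$, *wire* $c$ is the piece of strand that enters row 1 from below in column $c$ and runs through row $mD$. In row $i$ it uses the vertical edge on line $c+i-1$. The falling diagonals join wires $2l-1$ and $2l$ into a cycle. Line $rD$ meets wire $c$ in row $rD-c+1$, so summing $v_y$ along this line evaluates the $r$th linear form.

### 3.3 Nested cells

Fix a depth $J$. Let $Z$ be an integer that is at least $m^5$, $1/\eta$, and all $|a_{rj}|$ and $|b_r|$. Put $\omega_{-1}=1/Z$ and $\omega_j=\omega_{j-1}^{\,C}$, where $C$ is a large integer depending only on $K$. At level $j$ we write

$$\omega=\omega_j,\qquad \rho=\omega^{-5},\qquad \lambda=\omega^{20},\qquad \theta=\omega^{22},\qquad \kappa=\omega^{65},$$

and primes refer to level $j-1$.

**Convention.** At level $j$, the notation $O(\cdot)$ hides a factor bounded by a fixed power of $1/\omega_{j-1}$, with exponent independent of $C$. Thus $Z$ and $1/\kappa'$ are $O(1)$. We take $C$ so large that one extra power of $\omega$ outweighs every hidden factor.

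A *cell* of level $j$ is the triangle with corners

$$P=(0,\rho),\qquad L=(-3\rho/\theta,-2\rho),\qquad R=(3\rho/\theta,-2\rho),$$

together with certain points inside it. Its upper sides have slopes $\pm\theta$ and its area is $9\omega^{-32}$. A cell of level 0, or *leaf*, contains the points $(0,i)$, $1\le i\le m^5-3$. A cell of level $j\ge1$ contains $O=(0,-\rho)$, $Q=(W+2,-2h)$, and the grid vertices, with three modifications.

*Tie breaking.* We move the vertices below the roof vertically by $O(\omega^5)$, keeping line 0 and the $S_k$ fixed. We arrange that in each rectangle below the roof the slopes of the top and bottom add up to $\omega^5$ if its diagonal is falling, and to $-\omega^5$ otherwise. This determines the slopes one row at a time, going down.

*Bending.* With $\chi=\theta'-\kappa'$, we lower $P_k$ by $\chi(k-1)^2$. The slope of $P_kP_{k+1}$ becomes $t_k=-\chi(2k-1)$.

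*Hinges.* For $0<k<W$ we take a cell of level $j-1$, apply $(x,y)\mapsto\lambda\,(x,\ y-2\chi(k-1)x)$, and translate its top corner to $P_k$. The result is *hinge* $k$, with corners $L_k,P_k,R_k$. Its sides $L_kP_k$ and $P_kR_k$ have slopes $t_{k-1}+\kappa'$ and $t_k-\kappa'$. For $1\le r\le m$, hinge $rD$ keeps its interior points and is called *child* $r$. The other hinges keep only their corners. We set $R_0=P_0$ and $L_W=P_W$.

The source points are those of one cell of level $J$, the *root*, and the two points $\pm(\omega_J^{-60},\omega_J^{-60})$. Up to translation and scaling, each cell appears in the root under a vertical shear of slope at most $3W\theta$ in absolute value. We always measure a cell in its own units.

To define the targets we use the affine field

$$w^\circ=\big(\omega^{66}x,\ -(1-1/K)\,\omega^{43}(y-\rho)\big),$$

which vanishes at $P$. Here and below, formulas for vertex values use coordinates before the cell is sheared. Call $Q$ and the grid vertices *near*. Set

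$$w^*=w^\circ+\big(\omega^{17}x,\ -\omega^{13}(y+2h)\big)\ \text{ at near vertices},\qquad w^*=w^\circ\ \text{ at }L,R,P,O,$$

$$o_r=w^*(P_{rD})+\omega^9\,b_r\,(x_{rD}/\rho,\ 1). \tag{5}$$

The target displacement $d$ is defined recursively. In a leaf, $d=w^\circ$. In a higher cell, $d=o_r+\lambda d'$ on child $r$, and $d=0$ at all other points. Note that $|o_r|\le\omega^8$ and $|d|\le1$. The target of $\mathbf p$ is $A_0(\mathbf p+d(\mathbf p))$, where $d$ is that of the root and is zero at the two outer points. Finally we scale everything by a common denominator to obtain integer coordinates.

This construction yields our main result.

**THEOREM 1.** *Fix a rational $K>1$ and $0<\varepsilon<1/2$. Given $N$ pairs with integer coordinates written in binary, it is NP-hard to distinguish the following cases.*

*(Yes) On every mesh, some $\Phi\in\mathcal C_0$ satisfies $\Phi(\mathbf p_i)=\mathbf q_i$ for at least $(1-\varepsilon)N$ pairs.*

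*(No) On every mesh, every $\Phi\in\mathcal F_K$ satisfies $|\Phi(\mathbf p_i)-\mathbf q_i|\le1$ for at most $N^\varepsilon$ pairs.*

*Unless NP $\subseteq$ BPP, the cases cannot be distinguished in polynomial time even when all coordinates are bounded by $N^{c}$, for a constant $c=c(K,\varepsilon)$.*

We prove it in the Appendix.

## 4. CONSEQUENCES AND LIMITATIONS

A translation aligns one pair, so the approximation factor $N$ is trivial. Theorem 1 excludes the factor $N^{1-\varepsilon}$ for every $\varepsilon>0$, unless P = NP. It applies to every family of maps between $\mathcal C_0$ and $\mathcal F_K$, so a better choice of reference angles or a better convexification cannot avoid it.

The theorem does not cover well-shaped meshes, meshes chosen by the algorithm, or algorithms allowed to exceed $K$ by a constant. The maps in the Yes case need not lie in the smaller polyhedral set, Eq. (12) of [Lipman et al. 2014], that their implementation uses. The exponent $c(K,\varepsilon)$ is very large, and we make no claim about natural images.

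## 5. CONCLUSION

For bounded-distortion matching on Delaunay meshes, no efficient algorithm has a worst-case guarantee that improves on the trivial one by a power of $N$, unless P = NP. This remains so for any fixed positive fraction of outliers. A stronger guarantee must restrict the input or change the model. Since our proof depends on thin triangles, it is natural to ask what happens when all angles of the mesh are bounded below.

## APPENDIX

Theorem 1 rests on the following description of the construction.

**THEOREM 2.** *Fix a rational $K>1$ and $J\ge1$, and let $m$ be sufficiently large. The instance of Section 3 is computable in time polynomial in $m$ and $\log Z$. Its coordinates are bounded by a fixed power of $Z$, and $m^{J+5}\le N\le(1+1/m)\,m^{J+5}$. On every mesh:*

*(a) If some $\xi\in\{0,1\}^n$ satisfies $m_1$ of the equations, then some $\Phi\in\mathcal C_0$ aligns at least $m_1^Jm^5$ pairs exactly.*

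*(b) Every $\Phi\in\mathcal F_K$ aligns at most $2+2(J+1)\,m^6(V_\eta+2)^J$ pairs within distance 1.*

PROOF. (Theorem 1) Take $J=\lceil8/\varepsilon\rceil$ and $\alpha=\varepsilon/(2J)$, and apply Theorem 2 to the system of Lemma 3 below. For a satisfiable formula, at least $(1-\alpha)^Jm^{J+5}\ge(1-\varepsilon)N$ pairs are aligned. Otherwise $V_\eta\le m^{1/J}$, and the bound in (b) is at most $m^8\le N^\varepsilon$ for large $m$. With the randomized version of Lemma 3, $Z$ is polynomial in $m$, which gives the last assertion. ∎

PROOF. (Theorem 2) There are $m^J$ leaves with $m^5$ points each. Every other cell adds at most a constant times $m^4$ points. All scales are fixed powers of $Z$. This gives the size bounds.

The rest has five parts: (i) we identify the mesh; (ii) we prove (a); (iii) we show how hinges are stretched to the bound; (iv) we show that few children of a stretched cell contain matches; and (v) we prove (b).

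**Part (i): the mesh.** An edge or triangle belongs to every Delaunay triangulation if some circle through its vertices has all other points strictly outside. For each cell we use circles of radius at most $\omega^{-55}$. In the units of its parent these are far smaller than $1/2$, while all points outside a hinge are at distance at least $1/2$ from it. For the root, the outer and auxiliary points are also too far away. So only the points of the cell itself need checking.

*Sides.* The sides of $LPR$ have length $O(\omega^{-27})$. All other points lie at least 1 inside each side's line, so circles of radius $O(\omega^{-54})$ that bulge outward are empty. In the same way, circles of radius $O(\rho^2)$ work for the sides of $OPQ$, and they do not reach $L$ or $R$. Since $LQ$ crosses $OP$, the faces at $Q$ outside $OPQ$ are $ROQ$ and $RQP$.

*Grid and bottom fan.* First ignore the hinges. In the ideal grid, the circumcircle of a rectangle has all points except its four corners strictly outside. The circumcircle of $QB_{k-1}B_k$ is also empty, since its part above the bottom line is a minor arc over $B_{k-1}B_k$. The margins are at least an inverse power of $Z$, so they survive our perturbations and the shear.

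Each rectangle has become a trapezoid with vertical sides. If its bottom and top have slopes $t$ and $\tilde t$, its lower left and upper right angles add up to $\pi-\arctan t-\arctan\tilde t$. The Delaunay diagonal is thus falling when $t+\tilde t>0$ and rising when $t+\tilde t<0$. Tie breaking and bending give the prescribed diagonals, because the shear $O(\theta)$ is much smaller than $\omega^5$ and $\chi$.

*Roof.* Now insert the hinges, whose diameter $O(\lambda)$ is much smaller than all these margins. Faces found so far that have no vertex on a hinge persist. The upper roof triangles become $P_0L_1S_1$ and $R_kL_{k+1}S_k$, $1\le k<W$. Indeed, their circumcircles cross the horizontal at about $45^\circ$ at the two top vertices, while the hinges lie in thin, almost horizontal wedges pointing away from the circle.

What remains under the hinges is the triangle $L_1R_1S_1$ and the quadrilaterals $S_{k-1}S_kR_kL_k$. Either diagonal cuts such a quadrilateral into a *needle* on the edge $L_kR_k$ and a face on the edge $S_{k-1}S_k$. Thus each roof triangle has a *counterpart* in the mesh whose vertices are within $O(\lambda)$ of its own.

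*Top fan and pockets.* The circle through $P,P_k,P_{k+1}$ has radius $O(\rho)$, so it misses $L$ and $R$. It meets the chord $P_kP_{k+1}$ at an angle $O(1/\rho)$. All remaining points are below the line of this chord, and the two adjacent hinges leave it at an angle of at least $\kappa'/2$, which is much larger. So $PP_kP_{k+1}$ is a face.

Below it lies the *pocket* $P_kR_kL_{k+1}P_{k+1}$, which consists of two faces, or one if $k\in\{0,W-1\}$. Each of these faces has an upper side of a hinge as an edge. Its other two edges have slope within $O(\lambda)$ of that of $P_kP_{k+1}$.

**Part (ii): constructing the map.** On the ideal grid, give wires $6j-5,\dots,6j$ the strains

$$\tfrac14\,\xi_j\,(-1,-1,2,2,-1,-1).$$

These values are constant on each cycle of wires. Give all other strands strain zero. Define $w^\xi=(u,v)$ by integrating the strains from the left and from the bottom, respectively. Then $u_x=v_y$ on every grid triangle.

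Each group of six strains sums to zero, so $w^\xi$ vanishes on the left, right and bottom sides. In the roof, $u=0$ and $v(P_k)=v(S_k)=:v_k$. By the choice of heights,

$$v_{rD}=\langle a_r,\xi\rangle.$$

Integrating $u_x=v_y$ over the first $k$ columns gives

$$\sum_{i<k}(v_i+v_{i+1})=2\int_{\text{line }k}u\,dy. \tag{6}$$

This is zero for $k=W$. It is also zero for $k=rD$. Across each group of six wires, $u$ takes the values $\frac14\xi_j(0,-1,-2,0,2,1,0)$, which are antisymmetric, while the six heights are symmetric.

Keep these vertex values on the modified grid, set $w^\xi=0$ at $L,R,P,O,Q$, and redefine

$$u(P_k)=\rho^{-1}\Big(x_kv_k-\sum_{i<k}(v_i+v_{i+1})\Big). \tag{7}$$

This is still zero for $k=0$ and $k=W$. An affine function $f$ that vanishes at $P$ and has values $f_k,f_{k+1}$ at $P_k,P_{k+1}$ satisfies

$$f_y=\frac{x_kf_{k+1}-x_{k+1}f_k}{\rho+O(1)},\qquad f_x=f_{k+1}-f_k-t_kf_y. \tag{8}$$

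By (7) and (8), $w^\xi$ has $u_x-v_y=O(\omega^{10})$ on the top fan. On grid triangles it has $u_x-v_y=O(\omega^5)$. This error comes from tie breaking and from (7). Bending adds none, because before (7) we had $u=0$ and $v_y=0$ throughout the roof.

Now define $w$ recursively. On leaves and on hinges without interior points, use $w^\circ$. In a higher cell, put $w=w^*+\omega^9w^\xi$ at $L,R,P,O$ and the near vertices, and put $w=w(P_k)+\lambda w'$ on hinge $k$. Outside the root use the root's $w^\circ$. By (5)–(7), $w(P_{rD})=o_r$ whenever equation $r$ holds. Hence every leaf reached through satisfied equations is aligned exactly, which gives $m_1^Jm^5$ pairs.

It remains to check (2). It holds where $w=w^\circ$, and by induction inside the hinges. For most other faces it follows from (3) and the table below. The shear changes $\partial_x$ by $O(\theta)\partial_y$, which does not affect the entries.

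| Faces | Lower bound on $2(u_x-v_y)$ | $\lvert\nabla w\rvert^2$ |
|---|---|---|
| Grid triangles and roof counterparts | $\omega^{13}$ | $O(\omega^{18})$ |
| Top fan | $\omega^{17}$ | $O(\omega^{18})$ |
| Other faces with three near vertices, or with a vertical edge between near vertices | $\omega^{13}$ | $O(\omega^{16})$ |
| Remaining faces in $OPQ$ with a vertex at $O$ or $P$ | $\omega^{17}$ | $O(\omega^{26})$ |
| Faces outside $OPQ$ | $(1-1/K)\,\omega^{43}$ | $O(\omega^{44})$ |

In the first row, the vertical compression $\omega^{13}$ in $w^*$ dominates the error $O(\omega^{14})$. In the second, that compression contributes $O(\omega^{18})$ to $v_y$ by (8), and the widening $\omega^{17}$ dominates.

In the last three rows $w^\xi$ vanishes at all vertices. In the third, $v_y\le-\omega^{13}$ and $v_x=O(\omega^{13}\rho)$. A face of the fourth row has either the edge $OP$ or an edge between near vertices of horizontal extent at least 1. In both cases $v_y=O(\omega^{18})$ and $v_x=O(\omega^{13})$. In the fifth, $w-w^\circ$ is nonzero only at $Q$, where it is $(O(\omega^{17}),0)$. The lines $RO$ and $RP$ have slope $O(\theta)$ and pass at vertical distance about $\rho$ from $Q$. This adds $O(\omega^{22})$ to $u_y$ and $O(\omega^{44})$ to $u_x$.

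Only needles and pockets are left. Along their long edges the derivative of $w$ is $O(\omega^9)$.

On $L_kR_k$ the change of $w$ per unit of $x$ is $(\mu,0)$, where $\mu=\omega'^{\,66}$ is much larger than $O(\omega^9)$. The long edges of a needle make an angle of about $45^\circ$ or $90^\circ$ with the horizontal. So $u_x-v_y\ge\mu/2$ and $|\nabla w|\le4\mu$ there, and (2) holds.

On $L_kP_k$ and $P_kR_k$ the change of $w$ per unit of $x$ is $(\mu,\mp(1-1/K)\kappa')$. Their slopes exceed those of the adjacent chords by $\pm\kappa'$. In a pocket face this gives

$$w_y=\big(\pm\omega',\,-(1-1/K)\big)+O(\omega^9),\qquad |w_x|\le\omega'.$$

So $\nabla\Phi$ is within a constant times $\omega'$ of the identity, and (2) holds again. This proves (a).

**Part (iii): stretching the hinges.** From now on $\Phi\in\mathcal F_K$ is arbitrary. A cell is *hit* if it contains a point aligned within the tolerance. The tolerance is at most the unit length of a leaf, because a leaf has points one unit apart and all final coordinates are integers. A cell or hinge is *tight* if

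$$s(\bar A)+|\bar A-A_0|^2\le\omega^{42}$$

for its own value of $\omega$.

Fix a cell of level $j\ge1$. In this part only, $O(\cdot)$ has its meaning at level $j-1$, and the slopes $t_k$ include the shear.

For a nonvertical edge $e$ of slope $t$, let $f(e)$ be the change of $\Phi$ per unit of $x$ along $e$. Thus $f(e)=A(1,t)^{\mathsf T}$ on an adjacent face. If $e$ and $\tilde e$ bound a common face or a common hinge, the distortion bound gives

$$|f(e)-f(\tilde e)|\le K\,|t-\tilde t|\,|f(e)|. \tag{9}$$

Put $F=f(P_0P_1)$. Following the chain of pockets and hinges, we get $f(e)=F+O(\theta'|F|)$ on all pocket edges. Consequently

$$|\Phi(P_c)-\Phi(P_a)|\ge|F|/2\quad(a\ne c),\qquad \operatorname{diam}\Phi(\text{hinge})\le\omega^{19}|F|. \tag{10}$$

*Claim. If $a<b<c$ and $w(P_a),w(P_b),w(P_c)$ are within $\kappa'$ of one another, then hinge $k$ is tight for all $a<k<c$.*

By (10), $F=O(1)$. So the linear parts on pocket faces and the matrices $\bar A_k$ of the hinges are $O(1)$. Let $X_k$ and $Y_k$ be the $x$- and $y$-derivatives of the affine interpolant of $w$ at the corners of hinge $k$. Let $g_k=w(P_{k+1})-w(P_k)$. Applying (9) in the two adjacent pockets gives

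$$g_k=X_k+t_kY_k+O(\kappa'),\qquad g_{k-1}=X_k+t_{k-1}Y_k+O(\kappa').$$

Hence $g_k-g_{k-1}=-2\chi Y_k+O(\kappa')$.

By hypothesis, the means of $g_k$ over $a\le k<b$ and over $b\le k<c$ are $O(\kappa')$. With $Y=\max_{a<k<c}|Y_k|$, it follows that $g_k$ and $X_k$ are $O(\theta'Y+\kappa')$ for $a<k<c$. The difference of the two means is $\sum_{a<k<c}\pi_k(g_k-g_{k-1})$, where

$$\pi_k=\min\Big(\frac{k-a}{b-a},\ \frac{c-k}{c-b}\Big)\in[1/W,\,1].$$

Therefore $\sum\pi_kY_k=O(\kappa'/\theta')=O(\omega'^{\,43})$.

Expanding the slack with $Y_k=(Y_k^1,Y_k^2)$ gives

$$s(\bar A_k)+(Y_k^1)^2+K^2(Y_k^2)^2=-(K^2-1)\,Y_k^2+O(|X_k|).$$

Multiplying by $\pi_k$ and summing, we obtain

$$\sum_{a<k<c}\pi_k\big(s(\bar A_k)+|Y_k|^2\big)=O(\theta'Y+\omega'^{\,43}).$$

All terms on the left are nonnegative, and $\theta'^{\,2}=\omega'^{\,44}$. So $|Y_k|^2$, $|X_k|$ and $s(\bar A_k)$ are all $O(\omega'^{\,43})$. This proves the Claim.

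Suppose at least three children are hit. A hit child $r$ contains a point where $w$ is within $2\lambda$ of $o+o_r$, for a vector $o$ common to the whole cell. Two such points and (10) give $F=O(1)$, and then $|w(P_{rD})-o|\le\omega^7$ for every hit child. By the Claim, *all hit children except possibly the first and the last are tight.* This statement is vacuous when fewer than three are hit.

**Part (iv): inside a tight cell.** Consider a tight cell of level $j\ge1$, and return to the $O(\cdot)$ of level $j$. Write $\approx$ for equality up to $O(\omega^{10})$. The right side of (4) is at most $9\omega^{10}$. By (3) and (4), every face of area at least $1/4$ satisfies

$$|\nabla w|=O(\omega^5),\qquad u_x\approx v_y. \tag{11}$$

This applies to the top fan, so $F=O(1)$, and by (10) $w$ varies by $O(\omega^{19})$ on each hinge. Hence (11) passes from the counterparts to the roof triangles themselves, with $w$ interpolated at the $P_k$. At this precision we may ignore tie breaking and the shear.

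The face $RQP$ has area at least $\omega^{-32}$. So $|\nabla w|=O(\omega^{21})$ there, and $w(Q)\approx w(P)$. Moving through the bottom fan and the grid, we find $w-w(P)=O(\omega^5)$ at all near vertices. The Claim, with $a=0$, $b=1$ and $c=W$, now shows that *all children of a tight cell are tight.*

*Top fan.* Applying (8) to $w-w(P)$ gives $u_y\approx0$ and $v_y\approx0$. Then $u_x\approx0$ by (11), so $u(P_k)\approx u(P_{k+1})$.

*Roof.* Let $\delta_k=u(P_k)-u(S_k)$. Let $h_k\in[1/2,1]$ be the length of $S_kP_k$ and $\sigma_k$ its strain. If a roof triangle has this edge and a top edge of slope $t$, then $u_x+t\delta_k/h_k\approx0$ on it, and so

$$\sigma_k\approx-t\,\delta_k/h_k. \tag{12}$$

This holds with $t=t_k$ for $1\le k<W$. For $k=1$ it also holds with $t=t_0$, because of the falling diagonal. Since $1/(t_0-t_1)=O(1)$, we get $\delta_1\approx0$.

For $2\le k<W$, the triangle $S_{k-1}S_kP_k$ gives $\sigma_k\approx\delta_{k-1}-\delta_k$. Together with (12),

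$$(1-t_k/h_k)\,\delta_k\approx\delta_{k-1}.$$

The factor on the left exceeds 1, so errors only add. Thus $\delta_k\approx0$ and $\sigma_k\approx0$ for $1\le k<W$.

*Strands.* Consider the vertical edge on line $k$ in a row $i\le mD+1$, where $D\le k\le mD$. Put $c=k-i+1$. If $1\le c\le D$, the edge lies on wire $c$. Otherwise its strand climbs through rising diagonals only. It reaches the roof edge $S_lP_l$ with $l=c+mD+1$, and $2\le l<W$. By (11) its strain is then $\approx0$. Also by (11), all edges of wire $c$ have strain $\approx\tau_c$, for some number $\tau_c$.

*Bottom fan.* For $D<k\le mD$, the edge $B_{k-1}B_k$ is linked to the vertical edge on line $k$ in row 0, so its strain is $\approx0$. On $QB_{k-1}B_k$ we therefore have $v_y\approx u_x\approx0$. Consecutive faces of this fan share an edge of horizontal extent at least 1, so their values of $v_x$ agree up to $O(\omega^{10})$. Hence $v(B_{rD})$ is, up to $O(\omega^{10})$, an affine function of $r$.

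Summing along line $rD$, we obtain numbers $\beta$ and $\gamma$, independent of $r$, such that

$$v(P_{rD})\approx\beta+\gamma r+\sum_{l=1}^n a_{rl}\,(\tau_{6l-3}+\tau_{6l-2}).$$

If child $r$ is hit, then (5) gives $v(P_{rD})\approx\beta_0+\omega^9b_r$, where $\beta_0$ is the second coordinate of $o$. After division by $\omega^9$ the error is $O(\omega)\le\eta$. Thus *at most $V_\eta$ children of a tight cell are hit.*

**Part (v): counting.** The parent of a hit cell is hit. Any cell has at most $m$ hit children, and at most two of them are not tight. A tight cell has at most $V_\eta$ hit children, all of them tight.

So at depth $i$ below the root at most $2^i$ hit cells are not tight. The number $T_i$ of tight hit cells satisfies $T_0\le1$ and $T_{i+1}\le V_\eta T_i+m2^i$, whence $T_i\le m(V_\eta+2)^i$. Each cell has at most $m^5$ points that belong to none of its children. Summing over the depths and adding the two outer points proves (b). ∎

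**LEMMA 3.** *Fix $\alpha>0$. A Boolean formula can be transformed in polynomial time into an integer system with $n\le m$, with $m$ larger than any prescribed constant, and a rational $\eta>0$, such that:*

*(1) If the formula is satisfiable, some $\xi\in\{0,1\}^n$ satisfies at least $(1-\alpha)m$ equations.*

*(2) Otherwise $V_\eta\le m^\alpha$.*

*There is also a randomized transformation in which all coefficients and $1/\eta$ are polynomial in $m$, (1) always holds, and (2) holds with probability at least $2/3$.*

PROOF. We use two published results.

A label cover instance is a bipartite graph whose edges $(y,z)$ carry partial maps $\pi:\Sigma\to\Sigma$. Its value is the largest fraction of edges, by weight, on which a labeling satisfies $\pi(\text{label of }y)=\text{label of }z$. For every constant $c$, it is NP-hard to distinguish value 1 from value at most $\nu=(\log n_0)^{-c}$, for instances of size $n_0$ with $|\Sigma|\le n_0$ [Dinur and Steurer 2014, Corollary 1.4].

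For every constant $\alpha'>0$ there is a polynomial-time sampler that uses $(1+\alpha')(\ell+\log(1/\delta))$ random bits and outputs $\operatorname{poly}(\ell,\log(1/\delta))$ points of $\{0,1\}^\ell$. With probability at least $1-\delta$, they estimate the density of any given subset within $1/4$ [Zuckerman 1997].

*Forms.* We may assume that $n_0$ is large. Introduce an unknown $\xi_{y\sigma}$ for each vertex and label. The *hard forms* are $\sum_\sigma\xi_{y\sigma}-1$ for each vertex, and $\xi_{z\tau}-\sum_{\pi(\sigma)=\tau}\xi_{y\sigma}$ for each edge and label $\tau$. The *soft forms* are the unknowns themselves. List all forms as $g_1,\dots,g_H$. A form is *large* at $\xi$ if its absolute value is at least $\eta_0=1/(3|\Sigma|^2)$.

A *probe* picks a random edge $(y,z)$ and selects the soft forms $\xi_{y\sigma}$ pairwise independently, each with a probability $p\in[16\nu,32\nu]$. Up to statistical distance $1/n_0$, this takes $\ell=O(\log n_0)$ random bits. We may assume $2^\ell\ge H$.

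At the indicator vector of a perfect labeling all hard forms vanish, and a probe selects a nonzero form with probability at most $33\nu$.

Suppose instead that the value is at most $\nu$, and that no hard form is large at $\xi$. Give each $z$ a label $\tau$ with $\xi_{z\tau}\ge2/(3|\Sigma|)$. For each edge $(y,z)$, the set $\Lambda_y=\{\sigma:\xi_{y\sigma}\ge\eta_0\}$ then contains a preimage of $\tau$. Labeling each $y$ at random from $\Lambda_y$ shows that the mean of $1/|\Lambda_y|$ over edges is at most $\nu$. So $|\Lambda_y|\ge1/(4\nu)$ with probability at least $3/4$. By Chebyshev's inequality, a probe selects a large form with probability at least $9/16-1/n_0\ge1/2$.

*Blocks.* Run the sampler with $\delta=2^{-C'\ell}$, and add one uniform $\ell$-bit string to all its outputs modulo 2, so that each output is uniform. Let $m\ge2^{C'\ell}$ be the number of choices of all the random bits. *Block* $I_r$ consists of the hard forms and the forms selected by the probes of choice $r$.

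For small $\alpha'$ and large $C'$ we have $H\le m^{\alpha/5}$ and $\delta m\le m^{\alpha/5}$. In the unsatisfiable case, for every $\xi$, all but $m^{\alpha/5}$ blocks therefore contain a large form. The number of probes in a block is polylogarithmic in $n_0$, with exponent independent of $c$. For large $c$, a union bound shows that in the satisfiable case at least $(1-\alpha)m$ blocks vanish entirely at the indicator vector.

*Deterministic equations.* Let $p_r$ be the $r$th prime, and let equation $r$ be $\sum_{i\in I_r}p_r^{-i}g_i(\xi)=0$. Property (1) is clear. For (2), suppose that a set of the equations

$$\sum_{i\in I_r}p_r^{-i}g_i(\xi)+\beta+\gamma r=0$$

has a common solution. By Cramer's rule it has a rational one whose numerators and common denominator $q$ have $O(H^2\log m)$ bits. If block $r$ of the set does not vanish there, then $p_r$ divides the integer $q\,g_i(\xi)$ for the largest $i\in I_r$ with $g_i(\xi)\ne0$. The nonzero integers $q\,g_i(\xi)$ have $O(H^3\log m)$ prime factors in total. So the set has at most $m^{\alpha/5}+O(H^3\log m)\le m^\alpha$ members.

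Multiply all equations by one common denominator, rescaling $\beta$ and $\gamma$. Any inconsistent subsystem has an integer combination of at most $n+3$ equations that cancels all unknowns and leaves a nonzero integer. By Cramer's rule the multipliers have polynomial bit length. Hence for a suitable $\eta$ of polynomial bit length, a subsystem solvable within $\eta$ is solvable exactly. This proves (2).

*Randomized equations.* Use instead $\sum_{i\in I_r}c_{ri}g_i(\xi)=0$, with independent uniform $c_{ri}\in\{1,\dots,m\}$, and put $\eta=\eta_0/3$. Fix $(\xi,\beta,\gamma)$. Each block with a large form is counted in the definition of $V_\eta$ with probability at most $1/m$, independently of the others. So at least $k$ such blocks are counted with probability at most $1/k!$.

These events depend only on the position of $(\xi,\beta,\gamma)$ relative to at most $2m^{H+1}+2H$ fixed hyperplanes in $\mathbb R^{n+2}$. Their arrangement has $2^{O(H^2\log m)}$ faces. A union bound with $k=O(H^2\log m)$ proves (2) with probability at least $2/3$. ∎
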